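\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\Alg}{\textsf{Perturbed Local Search}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Log-Submodular Partition Functions over Matroid Bases:\\ From Local Search to an Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-submodular distributions over the bases of a matroid model diverse subsets that must obey a hard combinatorial constraint. The basic task of inference in such a model is to approximate its log-partition function. A ratio of $1-1/e$ is known for facility location and weighted coverage functions, by an argument that relies on their explicit form. In this work, we obtain the ratio $1-1/e-\epsilon$ in polynomial time for every nonnegative monotone submodular function and the bases of every matroid, given only oracle access to both. This ratio is optimal. Our algorithm, \Alg, adds logistic noise to each element and then runs a non-oblivious local search. The distribution of its output is a variational approximation whose evidence lower bound attains the same ratio. The analysis rests on a new inequality for perturb-and-MAP: the probability that a given base is optimal after the perturbation is at most its Gibbs probability raised to the power $7/11$. Both the inequality and the algorithm extend from matroid bases to all M$^\natural$-concave weights.
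\end{abstract}

\section{Introduction}

Many learning tasks call for a small and varied subset of a large collection, such as sentences for a summary, sites for sensors, or items to recommend. Submodular functions are the standard way to score such subsets, and matroids are the standard way to say which of them are admissible. A single high-scoring subset, however, does not reveal how many alternatives are nearly as good. To express this uncertainty, one considers the \emph{log-submodular model} $p(S)=e^{f(S)}/Z$ on the bases of the matroid \citep{DK14,DJK18}. Evaluating a likelihood or comparing two such models requires the log-partition function $\log Z$.

The two extremes of this problem are well understood. When $f$ is very large, $\log Z$ is essentially the maximum of $f$, and the best efficient approximation ratio for monotone $f$ is $1-1/e$ \citep{CCPV11,Feige98}. When $f=0$, the task is to count bases, which can be done to any accuracy \citep{ALOV19}. Between the extremes, energy and entropy compete. \citet{DJK18} showed that the ratio $1-1/e$ survives this competition when $f$ is a facility location or weighted coverage function. Their work leaves open whether it does so for a general monotone submodular function on the bases of a general matroid.

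The usual route to $1-1/e$ is to find a fractional point and round it, and the difficulty lies in the rounding. An analysis that accounts for entropy through the marginals alone cannot beat the ratio $1/2$. Indeed, choosing $n/2$ out of $n$ elements and choosing one element from each of $n/2$ pairs give the same marginals, but the first has asymptotically twice the entropy of the second. Sampling from the maximum-entropy distribution with the given marginals avoids this loss. For general matroids, though, that distribution has positively correlated pairs \citep{SW75}, so it need not preserve submodular value. We therefore do not round at all. We draw the randomness first and optimize afterwards.

\paragraph{Our contributions}
We determine the best ratio within which $\log Z$ can be efficiently approximated. Our results are as follows.
\begin{itemize}
\item A pointwise inequality for perturb-and-MAP. For any matroid and any weights, independent logistic noise makes a base optimal with probability at most its Gibbs probability raised to the power $7/11$. There is no factor that depends on the size or the rank of the matroid.
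\item \Alg, a polynomial-time sampler. Against any competing distribution, its evidence lower bound collects a $1-1/e$ fraction of the submodular value plus a $7/11$ fraction of the entropy, up to an arbitrarily small error.
\item A $(1-1/e-\epsilon)$-approximation of $\log Z$ for every nonnegative monotone submodular function over the bases of every matroid. It follows because $7/11>1-1/e$, and it is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{itemize}
We prove these results for general M$^\natural$-concave base weights, which also cover valuated matroids, spanning sets, and independent sets with a prescribed range of sizes.

\section{Related Work}

Variational inference in general log-submodular models was introduced by \citet{DK14}, who bounded $\log Z$ by replacing $f$ with modular functions. \citet{GHK15} and \citet{RK15} analyzed Gibbs samplers, with guarantees that require weak interactions. For models without constraints, \citet{BBK19} approximated the best mean-field bound within a factor of $1/2$. The closest work to ours is that of \citet{DJK18}. They studied distributions on matroid bases and gave an upper bound on $\log Z$ that is within a factor $e/(e-1)$ for facility location and weighted coverage functions. We obtain this factor with no assumption on the form of $f$.

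For maximization under a matroid constraint, \citet{CCPV11} reached the ratio $1-1/e$ with the continuous greedy algorithm. \citet{FW14} reached it by local search on an auxiliary potential, and \citet{SVW17} showed that a linear term can be added to the objective without loss. Our potential is a discretized form of that of Filmus and Ward, and we treat the noise as such a linear term. These works do not address the entropy of the output.

On the counting side, \citet{AOV18} proved that the marginals of a random base determine its entropy up to a factor of two. \citet{ALOV19} gave an approximation scheme for counting weighted bases, which extends to valuated matroids by a theorem of \citet{BH20}. We use this scheme to evaluate our estimate. The sampler and its analysis do not depend on it.

Perturb-and-MAP was proposed as an approximate sampler by \citet{PY11}. The \emph{expected value} of a maximum with independent unary perturbations is an upper bound on the log-partition function \citep{BS07,HJ12,SB16}. Our inequality instead bounds the \emph{probability of each maximizer}. This is what allows us to apply it with weights that change from one base to another.

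\section{Preliminaries}

Let $\Omega$ be a ground set of size $n\ge1$. We write $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$, and $v(S)=\sum_{j\in S}v_j$ for $v\in\R^\Omega$. A function $f:2^\Omega\to\R$ is \emph{submodular} if
\[
f(S+j)-f(S)\ge f(T+j)-f(T)
\]
whenever $S\subseteq T$ and $j\notin T$. It is \emph{monotone} if these differences are nonnegative. Its \emph{multilinear extension} is $F(x)=\E f(R)$, where $R$ contains each $j$ independently with probability $x_j$. When $f$ is submodular, $F$ is concave along nonnegative directions \citep{CCPV11}.

A function $\omega:2^\Omega\to\R\cup\{-\infty\}$ with nonempty domain $\cF=\{S:\omega(S)>-\infty\}$ is \emph{M$^\natural$-concave} if, for all $S,T\in\cF$ and $i\in S\setminus T$,
\begin{equation}\label{eq:exchange}
\omega(S)+\omega(T)\le\max\Big\{\omega(S-i)+\omega(T+i),\ \max_{j\in T\setminus S}\big[\omega(S-i+j)+\omega(T+i-j)\big]\Big\}.
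\end{equation}
This property is preserved by positive scaling and by adding a linear function. Our main example is the function that equals $0$ on the bases of a matroid and $-\infty$ elsewhere. We call the sets in $\cF$ \emph{feasible}. A \emph{move} at $S$ is a set $P$ that is either a singleton or a pair with exactly one element in $S$. It is feasible if $S\sd P\in\cF$. The Gibbs distribution of $\omega$ is
\[
\mu_\omega(S)=e^{\omega(S)}\Big/\sum_{T\in\cF}e^{\omega(T)} .
\]

We study the model
\[
p(S)=\frac{e^{f(S)+\omega(S)}}{Z},\qquad Z=\sum_{S\in\cF}e^{f(S)+\omega(S)} .
\]
The \emph{evidence lower bound} of a distribution $q$ on $\cF$ is $\ELBO(q)=\E_q[f+\omega]+H(q)$, where $H$ is the Shannon entropy. The Gibbs variational principle states that $\log Z=\max_q\ELBO(q)$. All logarithms are natural, and $h(x)=-x\log x-(1-x)\log(1-x)$. A \emph{logistic} random variable $L$ satisfies $\Pr[L\ge s]=1/(1+e^s)$. Throughout the paper,
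\[
\alpha=1-1/e=0.6321\ldots,\qquad\kappa=7/11=0.6363\ldots,\qquad M=\max_{j\in\Omega}f(\{j\}).
\]

\begin{assumption}\label{as:f}
The function $f$ is nonnegative, monotone and submodular, and is given by a value oracle.
\end{assumption}

\begin{assumption}\label{as:w}
The function $\omega$ is M$^\natural$-concave, and is given by a value oracle together with one feasible set. Every element of $\Omega$ lies in some feasible set.
\end{assumption}

Elements that lie in no feasible set can simply be deleted. Running times count oracle calls and operations on real numbers. We use two known algorithms for a function $\omega$ as in Assumption~\ref{as:w}.

\begin{fact}[\citealp{Murota03}]\label{fact:max}
A maximizer of $\omega$ can be found in time $\mathrm{poly}(n)$.
\end{fact}

\begin{fact}[\citealp{ALOV19,BH20}]\label{fact:count}
With probability $1-\delta$, the quantity $\log\sum_Se^{\omega(S)}$ can be estimated to additive error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.
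\end{fact}

For matroid bases with linear weights, Fact~\ref{fact:count} is the counting theorem of \citet{ALOV19}. In general, one treats each cardinality separately. The restriction of $\omega$ to one cardinality is a valuated matroid, so its generating polynomial is strongly log-concave \citep{BH20}. The same theorem then applies, with the Markov chain started at a mode.

\section{Main Results}

We first state the inequality for perturb-and-MAP, which concerns $\omega$ alone. We then use it to build a sampler for the full model, and finally turn the sampler into an estimator of $\log Z$.

\subsection{Perturb-and-MAP on Matroids}

\begin{theorem}[Proof in Appendices~\ref{app:logistic} and~\ref{app:pmap}]\label{thm:pmap}
Let $\omega$ be M$^\natural$-concave and let $L=(L_j)_{j\in\Omega}$ be independent logistic variables. Then, for every $S\in\cF$,
\[
\Pr\Big[\omega(S)+L(S)=\max_{T}\{\omega(T)+L(T)\}\Big]\le\mu_\omega(S)^{\kappa}.
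\]
\end{theorem}

The exchange property is essential. If $\cF=\{\emptyset,\Omega\}$ with $\omega(\emptyset)=0$ and $\omega(\Omega)=-\sqrt n$, then $\Omega$ is the perturbed maximizer with constant probability, although $\mu_\omega(\Omega)\le e^{-\sqrt n}$. The exponent also cannot be raised above $0.72$. For a rank-one matroid on two elements whose weights differ by $4$, the lighter element wins with probability $(3e^4+1)/(e^4-1)^2>(1+e^4)^{-0.72}$.

\subsection{Variational Inference}

Algorithm~\ref{alg} climbs a potential made of three parts: a sampled smoothing $\widehat\Phi$ of $f$, the base weight $\omega$, and the noise. Its parameters are
\[
K=\Big\lceil\frac{2n}{\epsilon}\Big\rceil,\qquad
N=\Big\lceil\frac{8n^2K^2}{\epsilon^2}\log\frac{n2^{n+1}}{\delta}\Big\rceil,\qquad
\xi=\frac{\epsilon M}{4n},\qquad
\gamma_l=\Big(1+\frac1K\Big)^{l-K-1}.
\]

\begin{algorithm}[htb]
\caption{\Alg}\label{alg}
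\begin{algorithmic}[1]
\REQUIRE functions $f$ and $\omega$, parameters $\epsilon,\delta\in(0,1)$
\ENSURE a random set $S\in\cF$
\STATE For $1\le l\le K$ and $1\le s\le N$, draw $R_{l,s}\subseteq\Omega$ by including each element independently with probability $l/K$
\STATE Define $\widehat\Phi(S)=\frac1N\sum_{s=1}^N\sum_{l=1}^K\frac{\gamma_l}{l}f(S\cap R_{l,s})$
\STATE Draw independent logistic variables $(L_j)_{j\in\Omega}$ and define $\Psi(S)=\widehat\Phi(S)+\omega(S)+\kappa L(S)$
\STATE $S\gets$ a maximizer of $\omega+\kappa L$
\WHILE{some move $P$ at $S$ has $\Psi(S\sd P)>\Psi(S)+\xi$}
\STATE $S\gets S\sd P$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The search may have many local optima, and we make no attempt to control which one it reaches. To each set $S$ we attach the weights
\begin{equation}\label{eq:v}
v^S_j=\widehat\Phi(S+j)-\widehat\Phi(S-j)+\begin{cases}\xi&j\in S,\\-\xi&j\notin S,\end{cases}
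\end{equation}
which do not depend on $L$. The algorithm can stop at $S$ only if $S$ maximizes $v^S+\omega+\kappa L$. By Theorem~\ref{thm:pmap}, this is unlikely when $S$ has many competitors under the weights $v^S$. The potential is designed so that every set $T$ for which $\alpha f(T)+\omega(T)$ is large is such a competitor. We measure the result against the benchmark
\begin{equation}\label{eq:Gamma}
\Gamma=\max_\pi\Big\{\E_\pi[\alpha f+\omega]+\kappa H(\pi)\Big\}=\kappa\log\sum_{T\in\cF}e^{(\alpha f(T)+\omega(T))/\kappa},
\end{equation}
where $\pi$ ranges over all distributions on $\cF$.

\begin{theorem}[Proof in Appendix~\ref{app:sampler}]\label{thm:sampler}
Suppose that Assumptions~\ref{as:f} and~\ref{as:w} hold. Algorithm~\ref{alg} runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$ over line~1, the conditional distribution $q$ of its output satisfies
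\[
q(S)\le\exp\big(f(S)+\omega(S)-\Gamma+\epsilon M\big)\qquad\text{for all }S\in\cF,
\]
and hence $\ELBO(q)\ge\Gamma-\epsilon M$. If $\omega\ge0$ on $\cF$, as it is for the bases of a matroid, then
\[
\ELBO(q)\ge(1-1/e-\epsilon)\log Z .
\]
\end{theorem}

We do not know whether the coefficient $\kappa$ in~\eqref{eq:Gamma} can be raised to $1$ by another algorithm. Doing so would not improve the approximation ratio, as Theorem~\ref{thm:estimate} shows.

\subsection{Estimating the Log-Partition Function}

We have no direct way to compute the entropy of $q$. Instead, for an output $S$ we evaluate
\begin{equation}\label{eq:C}
C(S)=f(S)-v^S(S)+\kappa\log\sum_{T\in\cF}e^{(v^S(T)+\omega(T))/\kappa},
\end{equation}
which Fact~\ref{fact:count} allows us to do. Our estimate is, up to a small shift, the least value of $C(S)$ over several runs.

\begin{theorem}[Proof in Appendix~\ref{app:estimate}]\label{thm:estimate}
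Suppose that Assumptions~\ref{as:f} and~\ref{as:w} hold and that $\omega\ge0$ on $\cF$.
\begin{enumerate}
\item[(a)] In time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ one can compute a number $V$ such that, with probability at least $1-\delta$,
\[
(1-1/e-\epsilon)\log Z\le V\le\log Z .
\]
\item[(b)] With the infimum taken over affine set functions $m\ge f$,
\[
\log Z\le\inf_m\ \log\sum_{T\in\cF}e^{m(T)+\omega(T)}\le\frac{e}{e-1}\log Z .
\]
\item[(c)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio in (a) cannot be replaced by any constant larger than $1-1/e$, even for coverage functions on the bases of a uniform matroid.
\end{enumerate}
\end{theorem}

Part~(b) says that the modular upper bounds of \citet{DK14} are within a factor $e/(e-1)$ on every matroid. Part~(c) is a direct consequence of the hardness of maximum coverage \citep{Feige98}.

\appendix

\section{A Logistic Inequality}\label{app:logistic}

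This appendix contains the analytic part of Theorem~\ref{thm:pmap} and does not involve matroids. We prove a scalar inequality, extend it to mixtures, and then extend it to many variables.

Let $\Lambda(s)=\log(1+e^s)$, with $\Lambda(-\infty)=0$. For $x\in(0,1]$, define
\[
g_x(s)=\frac1x\,\Lambda\Big(s-\frac{h(x)}{x}\Big),\qquad\text{and let}\qquad
g_*(s)=\begin{cases}0&s\le0,\\+\infty&s>0.\end{cases}
\]
These functions are nonnegative and nondecreasing. Fenchel's inequality $\Lambda(s)\ge xs+h(x)$ gives
\begin{equation}\label{eq:gs}
g_x(s)\ge s_+\ge\kappa s,\qquad\text{where }s_+=\max\{s,0\}.
\end{equation}
We call a function \emph{basic} if it has the form $\psi(t)=g(a+t)-\kappa a$, where $a\in\R$ and $g$ is $g_*$ or some $g_x$. We call it \emph{admissible} if it is a finite convex combination of basic functions. In all convex combinations, terms of weight zero are omitted.

\begin{lemma}\label{lem:scalar}
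For every basic $\psi$, every $\tau\in\R$, and a logistic variable $L$,
\begin{equation}\label{eq:scalar}
\E\min\big\{1,e^{-\kappa\tau-\psi(L)}\big\}\le(1+e^\tau)^{-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Write the left side as $E(a,\tau)=\E\min\{1,e^{\kappa(a-\tau)-g(a+L)}\}$. It suffices to treat $a\ge\tau$. Indeed, if $a<\tau$, then $g\ge0$ and the case $\tau=a$ give
\[
E(a,\tau)=e^{\kappa(a-\tau)}E(a,a)\le(e^{\tau-a}+e^\tau)^{-\kappa}\le(1+e^\tau)^{-\kappa}.
\]
For $g=g_*$ and $a\ge\tau$, we have $E(a,\tau)=1/(1+e^a)\le(1+e^\tau)^{-\kappa}$. From now on, let $g=g_x$, $b=e^\tau$ and $z=\kappa(a-\tau)\ge0$.

\emph{Large $b$.} By~\eqref{eq:gs}, $z-g(a+L)\le-\tau-L$. Therefore
\[
E(a,\tau)\le\E\min\{1,e^{-L}/b\}=\int_0^1\frac{du}{1+bu}=\frac{\log(1+b)}{b}.
\]
The ratio of this bound to $(1+b)^{-\kappa}$ is $(1+1/b)(1+b)^{\kappa-1}\log(1+b)$. It is decreasing once $\log(1+b)\ge1/(1-\kappa)=2.75$. It is below $1$ at $b=38$, because $\log(38/\log39)>2.339$ and $\kappa\log39<2.332$. This proves~\eqref{eq:scalar} for $b\ge38$.

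\emph{A rational bound.} Let $\beta(x)=(1-x)^{(1-x)/x}$, with $\beta(1)=1$. Then $e^{-g_x(s)}=(1+x\beta(x)e^s)^{-1/x}$. Let $U$ be uniform on $(0,1)$ and independent of $L$, and set
\[
Y=e^{-z/\kappa}\,\frac{e^{xz}U^{-x}-1}{x\beta(x)}\ge0 .
\]
Since $e^a=be^{z/\kappa}$,
\[
E(a,\tau)=\Pr\big[U\le e^{z-g_x(a+L)}\big]=\Pr[be^L\le Y]=\E\frac{Y}{b+Y}.
\]
Fix $r>1$ and let $\rho=r/(r-x)$. Direct integration gives $\E[U^{r-1}(b+Y)]=(b+m_r)/r$, where
\[
m_r=e^{-z/\kappa}\,\frac{\rho e^{xz}-1}{x\beta(x)} .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{4}{(r+1)^2}=\big(\E U^{(r-1)/2}\big)^2\le\frac{b+m_r}{r}\;\E\frac1{b+Y}.
\]
Hence, with $\lambda=\big(\frac{r-1}{r+1}\big)^2$ and for any $m\ge m_r$,
\begin{equation}\label{eq:rational}
E(a,\tau)\le1-\frac{(1-\lambda)b}{b+m}=\frac{\lambda b+m}{b+m}.
\end{equation}
We now bound $m_r$, uniformly in $x$ and $z$, for two values of $r$. We use the expansion
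\begin{equation}\label{eq:series}
\ell(x):=\log\beta(x)=-1+\sum_{k\ge1}\frac{x^k}{k(k+1)} .
\end{equation}

\emph{The value $r=11/5$.} Substitute $y=\rho e^{xz}$. The function $y^{-1/(\kappa x)}(y-1)$ is largest at $y=1/(1-\kappa x)$, where it equals $\kappa x\beta(\kappa x)$. Thus $m_r\le\kappa\rho^{1/(\kappa x)}\beta(\kappa x)/\beta(x)$, and~\eqref{eq:series} gives
\[
\log m_r\le\log\kappa+\frac1{\kappa r}+\sum_{k\ge1}\frac{x^k}{k+1}\Big[\frac1{\kappa r^{k+1}}-\frac{1-\kappa^k}{k}\Big].
\]
Every bracket is nonpositive, because $\kappa(1-\kappa^k)r^2\ge\kappa(1-\kappa)r^2=28/25$ and $r^{k-1}\ge k$. So $m_r\le\frac7{11}e^{5/7}<1.3$.

\emph{The value $r=11/7=1/\kappa$.} The derivative of $e^{-rz}(\rho e^{xz}-1)$ in $z$ is $re^{-rz}(1-e^{xz})\le0$. So $m_r$ is largest at $z=0$, and
\[
m_r\le\frac{1}{\beta(x)(r-x)} .
\]
By~\eqref{eq:series}, $\ell'(x)=\int_0^1\frac{u}{1-xu}\,du$, and hence $\ell''(x)=\int_0^1\frac{u^2}{(1-xu)^2}\,du\ge\ell'(x)^2$. It follows that $1/\beta=e^{-\ell}$ is concave, so it lies below its tangent at $x=4/5$:
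\[
\frac1{\beta(x)}\le5^{1/4}\Big[1-\frac{25}{16}\Big(\log5-\frac45\Big)\Big(x-\frac45\Big)\Big].
\]
This line is below $3.01$ at $x=0$ and below $1.118$ at $x=1$. The line $1.96(r-x)$ equals $3.08$ and $1.12$ at these points. Thus $m_r\le1.96$.

\emph{Small and moderate $b$.} By~\eqref{eq:rational}, it remains to show, for each $b\le38$ and one of our two pairs $(\lambda,m)$, that
\[
\Delta(b):=\log\frac{b+m}{\lambda b+m}-\kappa\log(1+b)\ge0 .
\]
The derivative $\Delta'(b)$ has the sign of the concave quadratic
\[
Q(b)=(1-\lambda)m(1+b)-\kappa(b+m)(\lambda b+m).
\]
If $Q(b_0)>0$, then $Q$ changes sign at most once to the right of $b_0$, from positive to negative. The minimum of $\Delta$ on $[b_0,b_1]$ is then attained at an endpoint. The following evaluations complete the proof.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$r$&$\lambda$&$m$&$[b_0,b_1]$&$Q(b_0)$&$\Delta(b_0)$&$\Delta(b_1)$\\
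\midrule
$11/5$&$9/64$&$1.3$&$[0,5]$&$>0.04$&$=0$&$>0.005$\\
$11/7$&$4/81$&$1.96$&$[5,38]$&$>1$&$>0.008$&$>0.011$\\
\bottomrule
\end{tabular}
\end{center}
\end{proof}

\begin{lemma}\label{lem:mixture}
Inequality~\eqref{eq:scalar} holds for every admissible $\psi$. Consequently, for all $A,B\ge0$ that are not both zero,
\begin{equation}\label{eq:twopoint}
\E\Big[\max\big\{A,\,Be^{\psi(L)/\kappa}\big\}^{-\kappa}\Big]\le(A+B)^{-\kappa},
\end{equation}
with the convention $0\cdot\infty=0$.
\end{lemma}

\begin{proof}
Write $\psi=\sum_k\theta_k\psi_k$ with $\psi_k$ basic and $\theta_k>0$. Each $\psi_k$ is nondecreasing, is bounded below, and tends to $+\infty$. So $D=\{t:\kappa\tau+\psi(t)>0\}$ is a nonempty upper half-line, possibly all of $\R$. By monotonicity, with $\sup\emptyset=-\infty$,
\[
\sum_k\theta_k\sup_{\R\setminus D}\psi_k\le-\kappa\tau\le\sum_k\theta_k\inf_D\psi_k .
\]
We can therefore choose real numbers $\tau_k$ with $\sum_k\theta_k\tau_k=\tau$ such that $\kappa\tau_k+\psi_k$ is nonnegative on $D$ and nonpositive outside $D$. Then $(\kappa\tau+\psi)_+=\sum_k\theta_k(\kappa\tau_k+\psi_k)_+$. H\"older's inequality, Lemma~\ref{lem:scalar} and the convexity of $\Lambda$ give
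\[
\E e^{-(\kappa\tau+\psi(L))_+}\le\prod_k\Big(\E e^{-(\kappa\tau_k+\psi_k(L))_+}\Big)^{\theta_k}\le e^{-\kappa\sum_k\theta_k\Lambda(\tau_k)}\le e^{-\kappa\Lambda(\tau)} .
\]
This is~\eqref{eq:scalar}. For $A,B>0$, taking $e^\tau=B/A$ gives~\eqref{eq:twopoint}. The case $B=0$ is trivial, and the case $A=0$ follows by monotone convergence.
\end{proof}

The last step is an induction over coordinates in the manner of \citet{Talagrand95}. Note that the function attached to a coordinate may differ from one set $J$ to another.

\begin{lemma}\label{lem:tensor}
Let $X$ be a finite set, and let $W_J\ge0$ for $J\subseteq X$ be weights that are not all zero. For each $J$ with $W_J>0$ and each $j\in J$, let $\psi_{J,j}$ be admissible. Then, for independent logistic variables $(L_j)_{j\in X}$,
\[
\E\exp\Big(-\max_{J:\,W_J>0}\Big[\kappa\log W_J+\sum_{j\in J}\psi_{J,j}(L_j)\Big]\Big)\le\Big(\sum_JW_J\Big)^{-\kappa}.
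\]
\end{lemma}

\begin{proof}
The claim is trivial for $X=\emptyset$. Otherwise, fix $i\in X$ and condition on $L_i$. For $J\subseteq X-i$, let
\[
W'_J=\max\big\{W_J,\ W_{J+i}\,e^{\psi_{J+i,i}(L_i)/\kappa}\big\},
\]
where the second entry is $0$ if $W_{J+i}=0$. Of the two terms indexed by $J$ and $J+i$ in the statement, keep only one that attains $W'_J$. This can only increase the left side. By induction, the conditional expectation is at most $(\sum_JW'_J)^{-\kappa}$. If some $W'_J$ is infinite, both quantities vanish.

Let $W=\sum_{J\subseteq X}W_J$ and $\overline W_J=W_J+W_{J+i}$. The sums below run over $J\subseteq X-i$ with $\overline W_J>0$. Since $y\mapsto y^{-\kappa}$ is convex,
\[
\Big(\frac{\sum_JW'_J}{W}\Big)^{-\kappa}\le\sum_J\frac{\overline W_J}{W}\Big(\frac{W'_J}{\overline W_J}\Big)^{-\kappa}.
\]
By~\eqref{eq:twopoint}, the expectation of the right side over $L_i$ is at most $1$.
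\end{proof}

\section{Proof of Theorem~\ref{thm:pmap}}\label{app:pmap}

The exchange property enters through the following form of the upper-bound lemma of discrete convex analysis \citep{Murota03}. We include its short proof.

\begin{lemma}\label{lem:moves}
For $S,T\in\cF$, there is a partition $\mathcal P(T)$ of $S\sd T$ into feasible moves at $S$ such that
\[
\omega(T)-\omega(S)\le\sum_{P\in\mathcal P(T)}\big[\omega(S\sd P)-\omega(S)\big].
\]
In particular, a feasible set that no move improves is a maximizer of $\omega$.
\end{lemma}

\begin{proof}
If $T\ne S$, apply~\eqref{eq:exchange} to $(S,T)$ or to $(T,S)$. This gives a move $P\subseteq S\sd T$ such that $S\sd P$ and $T\sd P$ are feasible and $\omega(T)-\omega(T\sd P)\le\omega(S\sd P)-\omega(S)$. The set $T\sd P$ differs from $S$ exactly on $(S\sd T)\setminus P$, so we conclude by induction.
\end{proof}

Fix $S\in\cF$ and let $X=\Omega\setminus S$. For $i\in S$ and $j\in X$, define the gains
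\[
c_{ij}=\omega(S-i+j)-\omega(S),\qquad c_{i0}=\omega(S-i)-\omega(S),\qquad c_j=\omega(S+j)-\omega(S).
\]
Here $0$ is a dummy index, and we set $L_0=0$. Infeasible moves have gain $-\infty$. If $S$ maximizes $\omega+L$, then $L_i\ge c_{ij}+L_j$ for all $i\in S$ and $j\in X\cup\{0\}$, and $c_j+L_j\le0$ for all $j\in X$. Integrating out the independent variables $(L_i)_{i\in S}$, we obtain
\begin{equation}\label{eq:G}
\Pr[S\text{ maximizes }\omega+L]\le\E e^{-G},\qquad
G=\sum_{i\in S}\max_{j\in X\cup\{0\}}\Lambda(c_{ij}+L_j)+\sum_{j\in X}g_*(c_j+L_j).
\end{equation}

We next group the feasible sets by their part outside $S$. For $J\subseteq X$, let
\[
W_J=\sum_{T\in\cF:\ T\setminus S=J}e^{\omega(T)-\omega(S)},\qquad\text{so that}\qquad\sum_JW_J=\frac1{\mu_\omega(S)} .
\]
Fix $J$ with $W_J>0$, and draw $T$ from $\mu_\omega$ conditioned on $T\setminus S=J$. Let $\theta_{ij}$, $\theta_{i0}$ and $\theta_j$ be the probabilities that $\mathcal P(T)$ contains $\{i,j\}$, $\{i\}$ and $\{j\}$, respectively. Let $x_i=\Pr[i\notin T]$ for $i\in S$. Because $\mathcal P(T)$ partitions $S\sd T$,
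\begin{equation}\label{eq:marginals}
\sum_{j\in J\cup\{0\}}\theta_{ij}=x_i\quad(i\in S),\qquad\qquad\theta_j+\sum_{i\in S}\theta_{ij}=1\quad(j\in J).
\end{equation}
Below we omit all terms of probability zero, so every gain that appears is finite. Sums over $(i,j)$ run over $S\times(J\cup\{0\})$.

The set $T$ is determined by $S\setminus T$, so $H(T)\le\sum_{i\in S}h(x_i)$. Put $a_{ij}=c_{ij}+h(x_i)/x_i$. By Lemma~\ref{lem:moves} and the first identity in~\eqref{eq:marginals},
\begin{equation}\label{eq:upper}
\log W_J=\E[\omega(T)-\omega(S)]+H(T)\le\sum_{i,j}\theta_{ij}a_{ij}+\sum_{j\in J}\theta_jc_j .
\end{equation}
On the other hand, all terms of $G$ are nonnegative, and the $i$-th maximum in~\eqref{eq:G} is at least the average with weights $\theta_{ij}/x_i$. Since $\Lambda(c_{ij}+L_j)/x_i=g_{x_i}(a_{ij}+L_j)$, we get
\begin{equation}\label{eq:lower}
G\ge\sum_{i,j}\theta_{ij}\,g_{x_i}(a_{ij}+L_j)+\sum_{j\in J}\theta_j\,g_*(c_j+L_j).
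\end{equation}
Subtract $\kappa$ times~\eqref{eq:upper} from~\eqref{eq:lower}. The terms with $j=0$ are nonnegative by~\eqref{eq:gs}. Dropping them yields
\[
G\ge\kappa\log W_J+\sum_{j\in J}\psi_{J,j}(L_j),
\]
where
\[
\psi_{J,j}(t)=\sum_{i\in S}\theta_{ij}\big[g_{x_i}(a_{ij}+t)-\kappa a_{ij}\big]+\theta_j\big[g_*(c_j+t)-\kappa c_j\big].
\]
These functions are admissible by the second identity in~\eqref{eq:marginals}. The bound holds for every $J$ with $W_J>0$, so Lemma~\ref{lem:tensor} gives $\E e^{-G}\le(\sum_JW_J)^{-\kappa}=\mu_\omega(S)^\kappa$. \qed

\section{Proof of Theorem~\ref{thm:sampler}}\label{app:sampler}

\paragraph{Running time.}
Assumption~\ref{as:f} implies that $0\le f\le nM$ and that every marginal gain of $f$ lies in $[0,M]$. Since $\gamma_l\le1$, we have $0\le\widehat\Phi\le KnM$. The starting set maximizes $\omega+\kappa L$, so $\Psi$ can increase by at most $KnM$ in total. The loop therefore runs at most $KnM/\xi=4Kn^2/\epsilon$ times, and not at all if $M=0$. Each iteration examines $O(n^2)$ moves, and line~4 is covered by Fact~\ref{fact:max}.

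\paragraph{The probability of an output.}
Fix the sets $R_{l,s}$ and write $\widehat w^S_j=\widehat\Phi(S+j)-\widehat\Phi(S-j)$. For every move $P$ at $S$,
\[
\widehat w^S(S\sd P)-\widehat w^S(S)\le\widehat\Phi(S\sd P)-\widehat\Phi(S).
\]
For a singleton this is an equality. For a swap of $i\in S$ with $j\notin S$, it follows from the submodularity of $\widehat\Phi$, which gives $\widehat\Phi(S-i+j)-\widehat\Phi(S-i)\ge\widehat w^S_j$. By~\eqref{eq:v},
\[
v^S(S\sd P)-v^S(S)\le\widehat\Phi(S\sd P)-\widehat\Phi(S)-\xi .
\]
Let $\omega_S=(v^S+\omega)/\kappa$. This function is M$^\natural$-concave and does not depend on $L$. If the algorithm stops at $S$, then no move at $S$ improves $\omega_S+L$, so $S$ maximizes $\omega_S+L$ by Lemma~\ref{lem:moves}. Theorem~\ref{thm:pmap} and the definition~\eqref{eq:C} now give
\begin{equation}\label{eq:q}
q(S)\le\mu_{\omega_S}(S)^\kappa=\exp\big(f(S)+\omega(S)-C(S)\big).
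\end{equation}

\paragraph{A lower bound on $C(S)$.}
This step adapts the locality analysis of \citet{FW14}. Let $w^S_j$ be the expectation of $\widehat w^S_j$ over line~1. Since $j\in R_{l,s}$ with probability $l/K$,
\[
w^S_j=\frac1K\sum_{l=1}^K\gamma_l\,\partial_jF\Big(\frac lK\one_S\Big).
\]
Write $F_l=F(\frac lK\one_S)$. For any $T\subseteq\Omega$, monotonicity and submodularity give, with $R=S\cap R_{l,1}$,
\[
\sum_{j\in T}\partial_jF\Big(\frac lK\one_S\Big)\ge\sum_{j\in T}\E[f(R+j)-f(R)]\ge\E[f(R\cup T)-f(R)]\ge f(T)-F_l .
\]
The concavity of $u\mapsto F(u\one_S)$ gives $\frac1K\sum_{j\in S}\partial_jF(\frac lK\one_S)\le F_l-F_{l-1}$. Because $\gamma_{l+1}=(1+1/K)\gamma_l$ and $\gamma_{K+1}=1$, the following sum telescopes:
\[
w^S(T)-w^S(S)\ge\sum_{l=1}^K\Big[(\gamma_{l+1}-\gamma_l)f(T)-\gamma_{l+1}F_l+\gamma_lF_{l-1}\Big]=(1-\gamma_1)f(T)-f(S)+\gamma_1f(\emptyset).
\]
We have $\gamma_1=(1+1/K)^{-K}\le(1+1/K)/e$, $f(T)\le nM$ and $K\ge2n/\epsilon$. Thus
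\[
w^S(T)-w^S(S)\ge\alpha f(T)-f(S)-\epsilon M/4 .
\]

Each $\widehat w^S_j$ is an average of $N$ independent variables with values in $[0,KM]$. Apply Hoeffding's inequality and a union bound over the $n2^n$ pairs $(S,j)$. With probability at least $1-\delta$, we have $|\widehat w^S_j-w^S_j|\le\xi$ for all of them. Call this event $\mathcal E$. On $\mathcal E$ we have $|v^S_j-w^S_j|\le2\xi$. Since $2n\xi=\epsilon M/2$,
\begin{equation}\label{eq:majorant}
f(S)-v^S(S)+v^S(T)\ge\alpha f(T)-\epsilon M\qquad\text{for all }S,T\subseteq\Omega .
\end{equation}
Substituting into~\eqref{eq:C} and comparing with~\eqref{eq:Gamma}, we obtain
\begin{equation}\label{eq:Clower}
C(S)\ge\Gamma-\epsilon M\qquad\text{for all }S\in\cF .
\end{equation}

\paragraph{Conclusion.}
Inequalities~\eqref{eq:q} and~\eqref{eq:Clower} give the pointwise bound on $q$. It follows that
\[
\ELBO(q)=\E_q[f(S)+\omega(S)-\log q(S)]\ge\Gamma-\epsilon M .
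\]
Now suppose that $\omega\ge0$ on $\cF$. Since $\kappa\ge\alpha$, taking $\pi=p$ in~\eqref{eq:Gamma} gives $\Gamma\ge\alpha\log Z$. Since every element lies in a feasible set and $f$ is monotone, $M\le\log Z$. Hence $\ELBO(q)\ge(\alpha-\epsilon)\log Z$. \qed

\section{Proof of Theorem~\ref{thm:estimate}}\label{app:estimate}

\paragraph{Part (a).}
If the given feasible set has no feasible move, then $|\cF|=1$ by Lemma~\ref{lem:moves}, and we compute $\log Z$ exactly. Otherwise $\log Z\ge\log2$.

Run lines~1--2 of Algorithm~\ref{alg} once, and run the remaining lines $k=\lceil\log(1/\delta)/\epsilon\rceil$ times with independent noise. Let $S_1,\dots,S_k$ be the outputs. By~\eqref{eq:q},
\begin{equation}\label{eq:moment}
\E_q\,e^{C(S)}\le\sum_{S\in\cF}e^{f(S)+\omega(S)}=Z .
\end{equation}
Markov's inequality gives $\Pr[C(S_i)>\log Z+\epsilon]\le e^{-\epsilon}$. So $\min_iC(S_i)\le\log Z+\epsilon$ with probability at least $1-\delta$. Using Fact~\ref{fact:count}, compute estimates $\widehat C_i$ that are all within $\epsilon$ of $C(S_i)$ with probability at least $1-\delta$. Return $V=\min_i\widehat C_i-2\epsilon$.

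With probability at least $1-3\delta$, these two events and $\mathcal E$ all occur. Then $V\le\log Z$, and by~\eqref{eq:Clower},
\[
V\ge\Gamma-\epsilon M-3\epsilon\ge\Big(\alpha-\epsilon-\frac{3\epsilon}{\log2}\Big)\log Z\ge(\alpha-6\epsilon)\log Z .
\]
Replacing $(\epsilon,\delta)$ by $(\epsilon/6,\delta/3)$ proves the claim.

\paragraph{Part (b).}
The first inequality is immediate. For the second, fix an outcome of line~1 in $\mathcal E$. By~\eqref{eq:moment}, some $S\in\cF$ has $C(S)\le\log Z$. The affine function
\[
m(T)=\frac{f(S)-v^S(S)+v^S(T)+\epsilon M}{\alpha}
\]
satisfies $m\ge f$ by~\eqref{eq:majorant}. Using the variational principle twice, together with $\omega\ge0$ and $\alpha\le\kappa\le1$,
\[
\alpha\log\sum_{T\in\cF}e^{m(T)+\omega(T)}\le\max_\pi\Big\{\E_\pi[\alpha m+\omega]+\kappa H(\pi)\Big\}=C(S)+\epsilon M\le\log Z+\epsilon M .
\]
Letting $\epsilon\to0$ proves the claim.

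\paragraph{Part (c).}
Fix a small $\epsilon>0$. \citet{Feige98} showed that, given $n$ sets and an integer $k$, it is NP-hard to distinguish two cases: some $k$ of the sets cover all points, or every $k$ of them cover at most an $\alpha+\epsilon/2$ fraction. Let $f$ be the covered fraction multiplied by $B=2n/\epsilon$, and let $\cF$ consist of all $k$-subsets, with $\omega=0$ on $\cF$. In the first case $\log Z\ge B$. In the second case
\[
\log Z\le(\alpha+\epsilon/2)B+n\log2<(\alpha+\epsilon)B .
\]
An estimate with ratio $\alpha+\epsilon$ would therefore distinguish the two cases. \qed

\end{document}
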